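# THE ROW BUDGET OF RECOUPLING IN ROBUST MDPS: AN EXACT LIMIT LAW FOR NEARBY ENDPOINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective recoupling lowers the worst-case loss of a rectangular robust MDP by tying chosen transition rows to shared factors. We determine how many rows must be tied, in the most favorable instance, to obtain a prescribed gain. Consider a fixed Markov policy in a finite layered process with total loss in $[0,1]$. Each uncertain row interpolates continuously between two endpoints that agree entrywise within a factor $\chi$. For fixed $g\in(0,1)$ and $\chi\downarrow1$, the least number of recoupled rows that can produce gain $g$ is

$$\frac{216+o(1)}{(\ln\chi)^3}\int_0^{\psi}(s\coth s-1)\,ds,\qquad\text{where}\quad g=\coth\psi-\frac{\psi}{\sinh^2\psi}.$$

The lower bound holds for every horizon, state space and number of factors, and a one-factor construction attains it. The same argument gives the exact asymptotic size of acyclic branching programs for the coin problem at every fixed advantage. On the extremal instances the Global-Balance certificate tends to zero. We give a strengthened certificate with a horizon-free guarantee, and show that every certificate of the same form can fail once the number of uncertain rows has order $(\ln\chi)^{-3}$.

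## 1 INTRODUCTION

A rectangular robust MDP lets nature choose each transition row separately. When several rows depend on one physical parameter, this freedom inflates the worst-case loss. Anonymous (2027), henceforth *the audit paper*, proposes to remove part of the inflation by restoring a limited number of dependencies. Its Global-Balance certificate lower-bounds the resulting gain. If the two endpoints of each row agree within a factor $\chi$, the certificate is accurate within $\chi^{H-1}$ at horizon $H$.

That guarantee compares a selection with the best selection of the same size. It does not say what the best selection can achieve. We ask: *How many rows must be recoupled before the worst-case loss can fall by $g$, and can a certificate built from occupancy lower bounds detect such a gain?*

One row changes the value by $O(\ln\chi)$, which suggests that about $1/\ln\chi$ rows could suffice. An information bound raises this to $1/(\ln\chi)^2$. Neither bound accounts for memory. A Markov process must record in its state the small advantages that nature has accumulated, and each recorded level needs its own rows. An exact answer has to optimize over all ways of keeping this record.

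All results concern a fixed Markov policy, a finite layered process and additive total loss in $[0,1]$. There are three contributions:

- An **exact row budget** for continuous factors, in closed form for every fixed gain as $\chi\downarrow1$. For binary factors we obtain bounds within a factor of four, whose ratio tends to one as the gain tends to one.
- An **exact two-model theorem** for the number of slightly changed rows needed to move a value by a fixed amount. It also gives the leading constant for the size of branching programs that detect a small coin bias.
- **Limits of certification.** Global Balance never certifies more than $\sqrt{(\chi-1)/8}$. Better occupancy weights give a guarantee that does not involve the horizon, but no uniform occupancy bounds suffice at the scale of the row budget.

## 2 Related Work

**Coupled uncertainty and perturbation bounds.** Robust Bellman recursion is due to Iyengar (2005) and Nilim & El Ghaoui (2005). Wiesemann et al. (2013) prove that general nonrectangular evaluation is hard, and Li et al. (2026) bound the error of an efficient method by a measure of nonrectangularity. Our model, the defect identity and Global Balance come from the audit paper. Entrywise perturbation bounds for Markov chains (O'Cinneide, 1993; Thiede et al., 2015) concern stationary laws, where a row can be used repeatedly. In a layered process each row is used at most once.

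**Cubic laws.** The exponent three has clear precedents. Paterson et al. (2009) prove that moving a constant mass a distance $d$ by local balanced moves takes $\Omega(d^3)$ moves. They compare a second moment with a mean difference, and Lemmas 8 and 11 below adapt that idea. For the coin problem on $n$ tosses, Braverman et al. (2021) locate the transition between logarithmic and polynomial width at bias $n^{-1/3}$. Steinberger (2013) treats bounded width, and Cohen et al. (2014) extend his bound to adaptively chosen biases.

These works determine orders of growth. Our contribution is the exact limit as a function of the gain. It requires a vertex count that makes the local inequality sharp, a potential built by the classical field method of the calculus of variations, and a matching construction. Mertens & Zamir (1977) prove an exact law of a similar kind for bounded martingales, with the number of stages as the resource.

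## 3 Preliminaries

**Process and loss.** A finite layered process has rows $x=(h,s,a)$ for stages $h<H$. A model $P$ assigns a successor distribution $P_x$ to each row. The initial law and a randomized Markov policy are fixed. Loss is a sum of one-step losses and a terminal loss. We assume throughout that *the total lies in $[0,1]$ on every feasible trajectory*. Write $J(P)$ for expected loss and $d_x^P$ for the probability of visiting $x$. Models that we compare have the same row supports, and unreachable rows are deleted.

**Release and recoupling.** Each of $N$ uncertain rows has the form $(1-\theta_x)P_x^0+\theta_xP_x^1$ with $\theta_x\in[0,1]$. All other rows are fixed. The instance has *overlap $\chi$* if $P_x^0\le\chi P_x^1$ and $P_x^1\le\chi P_x^0$ entrywise.

In the released family $\mathcal R$, the parameters are independent. A selection $K$ specifies a set $R_K$ of uncertain rows, divided into pools. The family $\mathcal C_K$ uses one common parameter in each pool and leaves the other rows released. The recoupling gain is

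$$G(K)=\max_{P\in\mathcal R}J(P)-\max_{P\in\mathcal C_K}J(P).$$

Restricting all parameters to $\{0,1\}$ defines $G^{\rm bin}(K)\ge G(K)$.

**Global Balance.** Let $u_x$ be the vector of one-step loss plus released continuation value, and put $\beta_x=(P_x^1-P_x^0)^\top u_x$. Theorem 1 of the audit paper, specialized to affine rows, states that

$$\max_{P\in\mathcal R}J(P)-J(P^\theta)=\sum_x d_x^{P^\theta}\big([\beta_x]_+-\theta_x\beta_x\big).\tag{1}$$

Consequently, any weights with $0\le\lambda_x\le\min_{P\in\mathcal C_K}d_x^P$ give an *occupancy certificate*

$$\sum_{\text{pools }B}\min\Big\{\sum_{x\in B}\lambda_x[\beta_x]_+,\ \sum_{x\in B}\lambda_x[-\beta_x]_+\Big\}\le G(K).\tag{2}$$

Global Balance, written $\mathcal L(K)$, takes $\lambda_x$ to be the occupancy in the substochastic process with rows $\min\{P_x^0,P_x^1\}$.

## 4 The Exact Row Budget

### 4.1 The limit law

Let $k(g,\chi)$ be the least $|R_K|$ over all instances with overlap $\chi$ and all selections with $G(K)\ge g$. The horizon, states, actions, fixed rows and unselected uncertain rows are unrestricted. This quantity is the audit paper's budget when blocks are single rows. With blocks of at most $m$ rows, at least $k(g,\chi)/m$ blocks are needed.

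For $g\in(0,1)$, define $\psi_g>0$ and $I(g)$ by

$$g=\coth\psi_g-\frac{\psi_g}{\sinh^2\psi_g},\qquad I(g)=\int_0^{\psi_g}(s\coth s-1)\,ds.\tag{3}$$

The first expression increases from $0$ to $1$, since its derivative is $2(\psi\coth\psi-1)/\sinh^2\psi$. Thus $I$ is continuous and increasing. It satisfies $I(g)\sim\frac38g^3$ as $g\downarrow0$ and $I(g)\sim\frac18\ln^2\frac1{1-g}$ as $g\uparrow1$.

**Theorem 1 (Exact row budget).** *For every fixed $g\in(0,1)$,*

$$\lim_{\chi\downarrow1}\,(\ln\chi)^3\,k(g,\chi)=216\,I(g).$$

*The limit is attained by instances with one action, one factor, terminal loss in $\{0,1\}$, two successors per uncertain row, and all uncertain rows selected. Moreover, for every $\chi>1$, every instance with overlap $\chi$ and every selection satisfy*

$$G(K)\le\frac{|R_K|^{1/3}\ln\chi}{2\sqrt3}.$$

For example, removing half of the loss range takes about $12.7/(\ln\chi)^3$ rows when $\chi$ is close to one. No selection rule can do with asymptotically fewer, whatever its computational cost. Define $k^{\rm bin}$ in the same way using $G^{\rm bin}$.

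**Corollary 2 (Binary regimes).** *For fixed $g\in(0,1)$, as $\chi\downarrow1$,*

$$54\,I(g)-o(1)\le(\ln\chi)^3k^{\rm bin}(g,\chi)\le\min\{216\,I(g),\,54\,I(\sqrt g)\}+o(1).$$

Since $I(\sqrt g)/I(g)\to1$ as $g\uparrow1$, binary regimes need asymptotically one quarter as many rows as continuous factors for gains near one.

### 4.2 From recoupling to two models

For models $P,Q$ with common row supports, define

$$\omega_x=\frac12\ln\frac{\max_{s'}Q_x(s')/P_x(s')}{\min_{s'}Q_x(s')/P_x(s')},$$

where $s'$ ranges over the support. A *coin row with bias $b$* has two successors, with probabilities $(1\pm b)/2$.

**Theorem 3 (Exact cost of separating two models).** *Fix $g\in(0,1)$. The $o(1)$ terms below refer to $\omega\downarrow0$ and depend only on $g$ and $\omega$.*

*(i) Any two models with common row supports satisfy $|J(Q)-J(P)|\le3^{-1/2}\big(\sum_x\omega_x^3\big)^{1/3}$.*

*(ii) If they differ in $n$ rows, every $\omega_x\le\omega$, and $J(Q)-J(P)\ge g$, then $n\ge(27I(g)-o(1))\,\omega^{-3}$.*

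*(iii) Let $b_P\le0\le b_Q$ satisfy $\operatorname{artanh}b_Q-\operatorname{artanh}b_P=\omega$. There is a one-action process with terminal loss in $\{0,1\}$, at most $(27I(g)+o(1))\,\omega^{-3}$ coin rows, and all other rows fixed, whose value rises by at least $g$ when all biases change from $b_P$ to $b_Q$.*

The proof plots each state's values under $P$ and $Q$ as a point in the plane. Going backward in time, a changed row adds at most one vertex to the convex hull of these points. Fixed rows add none. The problem becomes that of growing a polygon to height $g$ by adding as few nearly flat vertices as possible. An optimal growth follows a family of hyperbolas, and integrating its cost gives Equation (3).

**Corollary 4 (Exact size for the coin problem).** *Consider acyclic branching programs in which every internal node reads a fresh toss of a coin. For fixed $g\in(0,1)$ and $\varepsilon\downarrow0$, the least number of internal nodes for which the acceptance probabilities at head probabilities $\frac12\pm\varepsilon$ differ by at least $g$ is $\big(\frac{27}{64}I(g)+o(1)\big)\varepsilon^{-3}$.*

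## 5 How Informative Can an Occupancy Certificate Be?

The gains in Theorem 1 remain constant as $\chi\downarrow1$. Global Balance certifies a vanishing share of them.

**Proposition 5 (Ceiling for Global Balance).** *Under overlap $\chi$, every selection satisfies $\mathcal L(K)\le\sqrt{(\chi-1)/8}$.*

The ceiling arises because the substochastic process loses mass at every uncertain step. A natural repair uses the weights $\lambda_x^\star=\min_{P\in\mathcal R}d_x^P$, each computed by one Bellman pass. Let $\mathcal L^\star(K)$ be the resulting certificate (2).

**Theorem 6 (A horizon-free sandwich and its limit).**

*(i) Assume overlap $\chi$ and $N\ge1$ uncertain rows. For $\zeta\in(0,1)$, put $\Lambda=\ln(eN/\zeta)$ and $\rho=\exp\big((\Lambda^{1/3}+N^{1/3}\ln\chi)^3-\Lambda\big)$. Every selection satisfies*

$$\mathcal L(K)\le\mathcal L^\star(K)\le G(K)\le G^{\rm bin}(K)\le\rho\,\mathcal L^\star(K)+\zeta.$$

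*(ii) For every $\varepsilon\in(0,1)$ and all $\chi>1$ sufficiently close to one, some instance with overlap $\chi$ and $N=O_\varepsilon((\ln\chi)^{-3})$ has a one-pool selection with $G(K)\ge1-\varepsilon$ for which every occupancy certificate is at most $\varepsilon$.*

Maximizing $\mathcal L^\star$ under a budget therefore yields gain at least $(\mathrm{OPT}-\zeta)/\rho$, where $\mathrm{OPT}$ is the best gain under that budget. The factor $\rho$ tends to one whenever $N\Lambda^2(\ln\chi)^3\to0$. In comparison, $\chi^{H-1}$ tends to one only when $(H-1)\ln\chi\to0$. Part (ii) shows that the new range is optimal for occupancy certificates, up to the factor $\Lambda^2$.

## 6 Conclusion

For nearby endpoints and continuous factors, the fewest rows that can deliver a fixed recoupling gain is given by one explicit function. The same inverse-cubic scale marks, up to logarithms, where occupancy certificates stop being reliable. The law is extremal, so a particular system may need many more rows. The exact binary limit at a fixed gain remains open.

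---

**Appendix outline.** Appendix A proves Theorem 3(i)–(ii), and Appendix B gives the matching construction. Appendix C transfers both to recoupling. Appendix D proves the certificate results.

## A Proof of the Lower Bound

### A.1 Rows as moves on a polygon

A *roof* is a concave piecewise-linear function $v$ on $[-1,1]$ with $v(\pm1)=0$ and $|v'|<1$. We write a slope as $\tanh\phi$ and call $\phi$ its *angle*.

A *move* replaces a roof by the concave envelope of that roof and one point above it, called the *apex*. The result must again be a roof. The *size* of the move is the difference between the two angles at the apex. An old vertex is *buried* if it lies strictly below the new roof. Lowering the apex increases neither the size nor the number of buried vertices.

**Lemma 7 (Rows are moves).** *If $J(Q)>J(P)$, a roof of height at least $J(Q)-J(P)$ can be built from the zero roof with at most one move for each changed row $x$, of size at most $\omega_x$.*

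*Proof. Step 1 (normalized value pairs).* Regard the states, the rows and the initial draw as nodes. Let $[a_y,b_y]$ be the smallest interval containing the feasible losses-to-go from node $y$. Define

$$z_y=\Big(\frac{V_y^P-a_y}{b_y-a_y},\frac{V_y^Q-a_y}{b_y-a_y}\Big),$$

where $V^P,V^Q$ are the value functions. Put $z_y=(0,0)$ if $a_y=b_y$. Otherwise common support gives $z_y\in(0,1)^2$.

Suppose $y'$ follows $y$ with one-step loss $r$. Then $a_y\le r+a_{y'}\le r+b_{y'}\le b_y$. Hence $(r+V_{y'}^P,r+V_{y'}^Q)$, normalized by $[a_y,b_y]$, is a convex combination of $z_{y'}$, $(0,0)$ and $(1,1)$. Call this point $(X_{y'},Y_{y'})$.

Visit the nodes backward in time, maintaining the convex hull of $(0,0)$, $(1,1)$ and the pairs seen so far. Its upper boundary has slopes in $(0,\infty)$. A node with the same successor law in both models does not enlarge the hull. A changed row $x$ adds the point

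$$(X,Y)=\Big(\sum_{s'}P_x(s')X_{s'},\ \sum_{s'}Q_x(s')Y_{s'}\Big).$$

*Step 2 (the new corner).* Suppose this point lies above the old upper boundary, and let $s_1<s_2$ be the slopes of its two edges. All old points lie below both edge lines, so

$$Y_{s'}-Y\le s_1[X_{s'}-X]_+-s_2[X-X_{s'}]_+.$$

The two brackets have the same mean $D$ under $P_x$. We have $D>0$, since otherwise $(X,Y)$ would lie in the old hull. Averaging under $Q_x$ gives

$$0\le D\big(s_1\max(Q_x/P_x)-s_2\min(Q_x/P_x)\big).$$

Thus $s_2/s_1\le e^{2\omega_x}$.

*Step 3 (coordinates).* Put $u=X+Y-1$ and $v=Y-X$. A line of slope $e^{2\phi}$ becomes a line of slope $\tanh\phi$. The upper boundaries therefore become roofs, and Step 2 bounds the sizes of the moves. At the initial node $b_y-a_y\le1$, so its height is at least $J(Q)-J(P)$. □

Define $A(v)=\int v\,du$ and $E(v)=\frac12\int(v')^2du$.

**Lemma 8 (One move).** *If a move buries $j-2$ vertices and the slope drops by $m$ at its apex, then*

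$$(\Delta E)^2\le\tfrac16(1-j^{-2})\,m^3\,\Delta A.$$

*Proof.* Let the roof rise exactly on $(u_-,u_+)$. Let the apex have abscissa $u_0$, left slope $p_+$ and right slope $p_-$. On this interval the old slope is $v'=p_+-mD(u)$, where $D$ is the distribution function of a variable $T$ on $[u_-,u_+]$. This variable has at most $j$ atoms, located at the two ends and the buried vertices. Since the roofs agree at both ends, $\mathbb ET=u_0$.

The rise at $u$ is $m(\mathbb E[u-T]_+-[u-u_0]_+)$, so $\Delta A=\frac m2\operatorname{Var}T$. The quadratic $(p_+-p)(p-p_-)$ vanishes at both new slopes, and $\int v'$ is unchanged. With $T'$ an independent copy of $T$, this gives

$$\Delta E=\frac12\int_{u_-}^{u_+}(p_+-v')(v'-p_-)\,du=\frac{m^2}2\int D(1-D)\,du=\frac{m^2}4\,\mathbb E|T-T'|.$$

Put $S(u)=\mathbb E\operatorname{sgn}(u-T')$. Then $\mathbb E|T-T'|=2\,\mathbb E[(T-u_0)S(T)]$. Let $\pi_i$ be the atom masses. The variable $S(T)$ is distributed as a uniform variable on $[-1,1]$ rounded to the midpoints of consecutive intervals of lengths $2\pi_i$. Hence

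$$\mathbb ES(T)^2=\tfrac13\Big(1-\sum_i\pi_i^3\Big)\le\tfrac13(1-j^{-2}).$$

Cauchy–Schwarz completes the proof. □

*Proof of Theorem 3(i).* By symmetry, assume $J(Q)>J(P)$. Since $\tanh$ is 1-Lipschitz, the move for row $x$ has $m\le\omega_x$. Lemma 8 and Cauchy–Schwarz give $E^2\le\frac16A\sum_x\omega_x^3$ for the final roof. Also $A=-\int uv'\le2\sqrt{E/3}$ and $\max v=\frac12\int|v'|\le\sqrt E$. Therefore $(\max v)^3\le E^{3/2}\le3^{-3/2}\sum_x\omega_x^3$. □

### A.2 The hyperbolas and the potential

Fix $g$ and put $c=\sinh\psi_g$. For $t>0$, define

$$\sinh\psi(t)=\min\{t,c^2/t\},\qquad a(t)=\int_0^t\frac{1-\operatorname{sech}\psi(s)}{s^2}\,ds,\qquad \ell_t(u)=a(t)-\frac{\sqrt{1+t^2u^2}-1}{t}.$$

We have $\psi'=\pm\tanh\psi/t$, with the upper sign for $t<c$. On each of the two ranges, $\psi$ sweeps $(0,\psi_g]$. Changing variables to $\psi$ gives $a(t)=\tanh(\psi(t)/2)$ for $t\le c$, so that $\ell_t(\pm1)=0$ there. It also gives

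$$a(\infty)=\tanh\frac{\psi_g}2+\frac{\sinh\psi_g-\psi_g}{c^2}=g,\qquad\int_0^\infty(\psi-\tanh\psi)\frac{dt}t=2I(g).\tag{4}$$

Write $\gamma(\phi)=\cosh\phi-1$. The hyperbola $\ell_t$ has angle $\phi$ at height

$$w(t,\phi)=a(t)-\gamma(\phi)/t,\qquad\text{and}\qquad\partial_tw=\frac{\cosh\phi-\operatorname{sech}\psi(t)}{t^2}>0.\tag{5}$$

Fix a cutoff $\eta\in(0,1)$. For $v\ge0$, set

$$\kappa(v,\phi)=\eta+\big|\{t\in[\eta,1/\eta]:w(t,\phi)<v\}\big|,$$

$$M(v,\phi)=2\int_0^\phi\kappa(v,\xi)\cosh\xi\,d\xi,\qquad\mathcal H(v,\phi)=2\eta\gamma(\phi)+\eta^2v+2\int_\eta^{1/\eta}t\,[v-w(t,\phi)]_+\,dt.$$

Thus $\kappa$ is the solution $t$ of $w(t,\phi)=v$, clipped to $[\eta,1/\eta]$. It equals $1/\eta$ whenever $\gamma(\phi)\ge1/\eta$. By (5), it is Lipschitz, and it is $C^1$ off the two clipping curves. Each line of constant $v$ meets those curves in finitely many points, so $M$ is $C^1$. Direct differentiation gives $\mathcal H_v=\kappa^2$ and $\mathcal H_\phi=2\kappa\sinh\phi$.

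For $p=\tanh\phi$, define

$$F(v,p)=pM(v,\phi)-\mathcal H(v,\phi),\qquad\Phi(v)=\int_{-1}^1F(v,v')\,du.$$

Then $\Phi(0)=0$ and

$$F_p=M,\qquad F_v=pM_v-\kappa^2.\tag{6}$$

In particular, $F$ is even and convex in $p$.

**Lemma 9 (Potential gained per move).** *A roof built from zero by $n$ moves of size at most $\omega$ satisfies $\Phi\le(1+O_\eta(\omega))\frac4{27}\omega^3n$ as $\omega\downarrow0$, uniformly in $n$.*

*Proof. Step 1 (first variation).* Perform one move by raising its apex vertically from the old roof. Let $\sigma$ be the apex height and $\phi_+>\phi_-$ its current angles. Except at finitely many heights, the velocity $\dot v$ is a tent function of height one. Its base grows with $\sigma$.

On each straight edge, (6) gives $F_v\dot v+F_p\dot v'=(M\dot v)'-\kappa^2\dot v$. Hence

$$\frac{d\Phi}{d\sigma}=2\int_{\phi_-}^{\phi_+}\kappa(\sigma,\phi)\cosh\phi\,d\phi-\int\kappa^2\dot v\,du.\tag{7}$$

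Similarly, $dE/d\sigma=\tanh\phi_+-\tanh\phi_-$ and $dA/d\sigma=\int\dot v\,du$.

*Step 2 (localization).* All angles involved lie in one interval of length at most $\omega$. If $\gamma\ge1/\eta$ throughout that interval, then $\kappa$ is constant in (7).

Otherwise $\cosh\phi=O_\eta(1)$ on the interval, so the first term of (7) is $O_\eta(\omega)$. The subtracted term is at least $\eta^2/2$ times the base of the tent. The derivative is therefore negative once the base exceeds $C_\eta\omega$, for a suitable constant $C_\eta$. For an upper bound we may stop the move at that time. If nothing remains, then $\Delta\Phi\le0$. In the remaining part, heights and angles vary by $O_\eta(\omega)$.

In both cases, the largest and smallest relevant values of $\kappa$ satisfy $\kappa_+/\kappa_-=1+O_\eta(\omega)$.

*Step 3 (one move).* Let $c_+$ and $c_-$ be the extremes of $\cosh\phi$ on the angle interval, so that $c_+/c_-\le e^\omega$. Since $\cosh\phi\,d\phi=\cosh^3\phi\,dp$, integrating (7) gives

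$$\Delta\Phi\le2\kappa_+c_+^3\Delta E-\kappa_-^2\Delta A\le\frac{\kappa_+^2}{\kappa_-^2}\,c_+^6\,\frac{(\Delta E)^2}{\Delta A}.$$

Here $\Delta E$ and $\Delta A$ refer to the possibly stopped move, whose slope drop is at most $\omega/c_-^2$. If the full move buries $j-2$ vertices, Lemma 8 yields

$$\Delta\Phi\le(1+O_\eta(\omega))\,\tfrac16(1-j^{-2})\,\omega^3.$$

*Step 4 (vertex count).* Each move creates one vertex, and each vertex is buried at most once. The mean of $j$ over all moves is therefore at most three. The function $1-j^{-2}$ is increasing and concave, and $\frac16(1-\frac19)=\frac4{27}$. Jensen's inequality proves the claim. □

**Lemma 10 (Potential needed for height $g$).** *Every roof of height exactly $g$ satisfies $\Phi\ge4I(g)-o(1)$ as $\eta\downarrow0$, uniformly over such roofs.*

*Proof. Step 1 (a sublevel set).* For $v<g$, let $\mathcal H_0(v,\phi)=2\int_0^\infty t[v-w(t,\phi)]_+dt$. This is finite because $w(t,\phi)\to g$ as $t\to\infty$. Since $a\le1$, we have $\mathcal H\le\mathcal H_0+\eta^2$. At $(w(t,\phi),\phi)$, the partial derivatives of $\mathcal H_0$ are $t^2$ and $2t\sinh\phi$.

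Along the curve $\phi=\psi(t)$, with upper signs for $t<c$, we obtain

$$\frac{dw}{dt}=(1\mp1)\frac{\sinh\psi\tanh\psi}{t^2},\qquad\frac{d\mathcal H_0}{dt}=(1\pm1)\sinh\psi\tanh\psi.$$

Both $w$ and $\mathcal H_0$ tend to zero as $t\downarrow0$. On this curve, therefore,

$$w\ge0,\qquad\mathcal H_0\le\mathcal H^*:=2\int_0^{\psi_g}\sinh^2s\,ds.$$

For fixed $t$ and increasing $\phi\ge0$, $w$ decreases, while $\mathcal H_0(w,\phi)$ has derivative $t\sinh\phi\ge0$. Consequently $0\le v<g$ and $\mathcal H\le\mathcal H^*+\eta^2$ throughout

$$\Sigma=\{(w(t,\phi),\phi):t>0,\ 0\le\phi\le\psi(t)\}.$$

The set $\Sigma$ contains $(0,g)\times\{0\}$, and $\mathcal H$ increases strictly to infinity in $\phi\ge0$. Hence each $v\in[0,g]$ has a unique $\phi^*(v)\ge0$ with $\mathcal H(v,\phi^*(v))=\mathcal H^*+\eta^2$. Moreover, $\phi\le\phi^*(v)$ on $\Sigma$.

*Step 2 (convexity).* Because $F$ is even and convex in $p$,

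$$F(v,p)\ge|p|\,M(v,\phi^*(v))-\mathcal H^*-\eta^2.$$

The roof rises monotonically to $g$ and then falls monotonically to zero. Integrating gives

$$\Phi\ge4\int_0^g\int_0^{\phi^*(v)}\kappa\cosh\phi\,d\phi\,dv-2\mathcal H^*-2\eta^2.\tag{8}$$

*Step 3 (evaluation).* Restrict the integral to the part of $\Sigma$ with $\eta\le t\le1/\eta$, where $\kappa=t$. By (5), the first term of (8) is at least

$$4\int_\eta^{1/\eta}\int_0^{\psi}\big(\cosh^2\phi-\cosh\phi\operatorname{sech}\psi\big)\,d\phi\,\frac{dt}t=2\int_\eta^{1/\eta}\big(\psi-\tanh\psi+\sinh^2\psi\tanh\psi\big)\frac{dt}t.$$

By (4) and the substitution $|dt|/t=\coth\psi\,|d\psi|$, this tends to $4I(g)+2\mathcal H^*$. □

*Proof of Theorem 3(ii).* Apply Lemma 7 and stop at the first roof of height at least $g$. Lower its last apex so that the height equals $g$. Lemmas 9 and 10 give

$$(1+O_\eta(\omega))\tfrac4{27}\,\omega^3n\ge4I(g)-o_{\eta\downarrow0}(1).$$

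Let $\omega\downarrow0$ and then $\eta\downarrow0$. □

## B The Matching Construction

*Proof of Theorem 3(iii). Step 1 (covered points).* We build an acyclic network with two sinks, of losses zero and one. Every other node is a coin row or a fixed random choice. A node has values $(X,Y)$ under the biases $b_P$ and $b_Q$.

Call a point $(X,Y)\in\mathbb R^2$ *covered* if some convex combination $(X',Y')$ of node values has $X'\le X$ and $Y'\ge Y$. The covered set is convex. In the coordinates $u=X+Y-1$, $v=Y-X$, it is closed under moving downward. The sinks alone cover all points with $v\le\min\{0,1-|u|\}$.

If $(X^+,Y^+)$ and $(X^-,Y^-)$ are covered, one new coin row, leading to two fixed choices, covers

$$\Big(\tfrac{1+b_P}2X^++\tfrac{1-b_P}2X^-,\ \ \tfrac{1+b_Q}2Y^++\tfrac{1-b_Q}2Y^-\Big).\tag{9}$$

Fix $0<t_0<c<t_1$ and put $f_t=\ell_t-a(t_0)$. We say that $f_t$ is covered if its graph over $|u|\le1+a(t_0)$ is covered. The sinks cover $f_{t_0}$, because $f_{t_0}\le0$ everywhere and $f_{t_0}\le-a(t_0)$ for $|u|\ge1$.

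Put $\tau=\omega^{3/2}$. We show how to pass from $f_t$ to $f_{t'}$, where $t'=te^\tau$. All estimates are uniform for $t\in[t_0,t_1]$, a range on which $\psi(t)$ is Lipschitz and bounded away from zero. Write $r=1/t$ and $\psi=\psi(t)$. Differentiating $\ell_t$ in $t$ gives, at $u=r\sinh\xi$,

$$f_{t'}(u)-f_t(u)=r\tau(\operatorname{sech}\xi-\operatorname{sech}\psi)+O(\tau^2).\tag{10}$$

*Step 2 (an exact lattice).* In the original coordinates, the point of $f_t$ at $u=r\sinh\xi$ is $(X_c+\frac r2e^\xi,\,Y_c-\frac r2e^{-\xi})$, for a center $(X_c,Y_c)$ independent of $\xi$. Set

$$\alpha=\tfrac23\omega,\qquad B_P=\cosh\alpha+b_P\sinh\alpha,\qquad B_Q=\cosh\alpha-b_Q\sinh\alpha,$$

$$z_{i,n}=\Big(X_c+\tfrac r2e^{i\alpha}B_P^n,\ \ Y_c-\tfrac r2e^{-i\alpha}B_Q^n\Big).$$

Applying (9) to $z_{i+1,n-1}$ and $z_{i-1,n-1}$ gives exactly $z_{i,n}$. This point lies on the hyperbola with the same center and with $r$ replaced by $re^{-n\mu}$, where

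$$\mu=-\tfrac12\ln(B_PB_Q)=\tfrac12(\omega\alpha-\alpha^2)+O(\omega^4)=\tfrac19\omega^2+O(\omega^4).$$

Suppose $i\alpha$ is bounded and $n\mu=O(\tau)$. Since $\ln B_P$ and $\ln B_Q$ are $O(\omega^2)$, the point has abscissa $r\sinh(i\alpha)+O(\tau)$. Its height above $f_t$ is

$$rn\mu\operatorname{sech}(i\alpha)+O(\tau^2).\tag{11}$$

*Step 3 (one band).* Define

$$n_i=\frac\tau\mu\Big(1-\frac{\cosh(i\alpha)}{\cosh\psi}\Big)+\omega^{-1/4}.$$

Add one coin row for every site $(i,n)$ with $i+n$ even and $1\le n\le n_i$, in increasing order of $n$.

These sites satisfy $|i\alpha|\le\psi+O(\omega^{1/4})$. In that range $|n_{i\pm1}-n_i|=O(\omega^{1/2})<1$. Each predecessor $(i\pm1,n-1)$ is therefore an added site or has level zero. The required level-zero points lie on $f_t$ with $|u|\le r\sinh\psi+o(1)\le1+o(1)$, so they are covered. By induction, all added sites are covered.

The columns with $n_i\ge2$ are consecutive. They extend past $|i\alpha|=\psi+c'\omega^{1/4}$ on both sides, for a constant $c'>0$. The top site of each has $n\ge n_i-2$. By (10) and (11), it lies $\Omega(\omega^{7/4})$ above $f_{t'}$. Adjacent top sites are $O(\omega)$ apart, and $f_{t'}$ exceeds its chords of that length by $O(\omega^2)$. Convexity thus covers $f_{t'}$ between the outermost top sites. Beyond them, (10) gives $f_{t'}\le f_t$. Hence $f_{t'}$ is covered.

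*Step 4 (counting rows).* The band uses

$$(1+o(1))\frac{\tau}{2\alpha\mu}\int_{-\psi}^{\psi}\Big(1-\frac{\cosh\xi}{\cosh\psi}\Big)d\xi=(1+o(1))\frac{27}{2\omega^3}\,\tau\,(\psi-\tanh\psi)$$

coin rows. Repeat until $t\ge t_1$. The total is a Riemann sum in $\ln t$, so (4) bounds it by $(27I(g)+o(1))\omega^{-3}$. At the end, some mixture of nodes has $Y-X\ge a(t_1)-a(t_0)$. Use this mixture as the initial law.

The quantity $a(t_1)-a(t_0)$ can be made arbitrarily close to $g$. To reach $g$ itself, run the construction for $g'>g$ and let $g'\downarrow g$ after $\omega\downarrow0$. Finally, assign stages in topological order and insert deterministic waiting states along the edges and after the sinks. The process is then layered and has the same coin rows. □

*Proof of Corollary 4.* Apply Theorem 3 with $b_Q=-b_P=2\varepsilon$, so that $\omega\sim4\varepsilon$. Waiting states turn any acyclic program into a layered process, which gives the lower bound. For the upper bound, $J(Q)-J(P)$ is affine in each fixed random choice. These choices can be made deterministic one at a time without decreasing it, and then contracted. □

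## C Proofs for Recoupling

*Proof of Theorem 1. Step 1 (lower bound).* Let $Q$ maximize $J$ over $\mathcal R$. Obtain $P\in\mathcal C_K$ from $Q$ by setting every selected row to its midpoint. Then $G(K)\le J(Q)-J(P)$. On selected rows, $Q_x/P_x$ lies in $[\frac2{1+\chi},\frac{2\chi}{1+\chi}]$, so $\omega_x\le\frac12\ln\chi$. Theorem 3(i) gives the bound valid for all $\chi$. Theorem 3(ii) gives the lower limit $8\cdot27\,I(g)=216\,I(g)$.

*Step 2 (endpoint labels).* Put $b=(\chi-1)/(\chi+1)$ and fix $g'\in(g,1)$. Take the process of Theorem 3(iii) for $g'$, with $b_P=0$ and $b_Q=b$. Here $\omega=\frac12\ln\chi$, so there are $n\le(216I(g')+o(1))(\ln\chi)^{-3}$ coin rows.

Choose signs $\sigma_x\in\{\pm1\}$, and give row $x$ the endpoint biases $-\sigma_xb$ and $\sigma_xb$. The overlap is $\chi$, and the released value is at least $J(Q)$. Tie all coin rows to one factor. Their biases are then $\sigma_xs$ for a common $s\in[-b,b]$. Write $J_\sigma(s)$ for the resulting value. It remains to choose the signs so that $\max_sJ_\sigma(s)\le J(P)+o(1)$.

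*Step 3 (random signs).* Take independent uniform signs. The value is affine in each row, so $\mathbb EJ_\sigma(s)=J(P)$. Let $D_x$ be half the difference between the successor values of $x$. The coefficient of $\sigma_x$ in $J_\sigma(s)$ is $s\,d_xD_x$. Orthogonality of martingale increments bounds $\sum_xd_x(1-s^2)D_x^2$ by the variance of the loss, which is at most $\frac14$. The Poincaré inequality on the cube gives

$$\operatorname{Var}_\sigma J_\sigma(s)\le s^2\,\mathbb E\sum_xd_x^2D_x^2\le\frac{b^2}{4(1-b^2)}.$$

Take a grid of $O(1/b)$ points in $[-b,b]$ with spacing at most $b^2$. The expected sum of squared deviations over the grid is $O(b)$. Some choice of signs therefore has $|J_\sigma(s)-J(P)|=O(\sqrt b)$ at every grid point. By Theorem 3(i), moving to the nearest grid point changes the value by $O(b^2n^{1/3})=O(b)$.

Thus $G(K)\ge g'-O(\sqrt b)\ge g$ for $\chi$ close to one. Let $g'\downarrow g$. □

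*Proof of Corollary 2.* Choose a released maximizer $Q$ that uses only endpoints. For $i\in\{0,1\}$, set all selected rows to endpoint $i$. The resulting model belongs to the binary recoupled family, so its value is at most $J(Q)-g$. The two models differ from $Q$ on disjoint subsets of $R_K$, with $\omega_x\le\ln\chi$. By Theorem 3(ii), each subset has at least $(27I(g)-o(1))(\ln\chi)^{-3}$ rows.

The first upper bound follows from $G^{\rm bin}\ge G$. For the second, apply Theorem 3(iii) with $b_Q=-b_P=b$, so that $\omega=\ln\chi$. We obtain a process that ends at loss one with probabilities $p$ and $q$ under the two biases, where $q-p\ge\sqrt g$. Run two copies in series with opposite endpoint labels and one shared factor. Charge loss one only if both end at loss one. Each binary regime has value $pq$, while release attains $q^2$. The gain is at least $q(q-p)\ge g$. □

## D Proofs for Occupancy Certificates

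*Proof of Proposition 5.* Let $Q$ be the released Bellman-optimal model and let $\nu_x=\frac12\|P_x^1-P_x^0\|_1$. Overlap gives $|P_x^1-P_x^0|\le(\chi-1)Q_x$ entrywise. By Cauchy–Schwarz,

$$\beta_x^2\le2(\chi-1)\,\nu_x\operatorname{Var}_{Q_x}(u_x).$$

The sum $\sum_x\lambda_x\nu_x$ is the mass lost by the substochastic process, so it is at most one. Since $\lambda_x\le d_x^Q$, the sum $\sum_x\lambda_x\operatorname{Var}_{Q_x}(u_x)$ is at most the variance of the total loss under $Q$, hence at most $\frac14$. Another application of Cauchy–Schwarz gives

$$\mathcal L(K)\le\tfrac12\sum_x\lambda_x|\beta_x|\le\sqrt{(\chi-1)/8}.\qquad\square$$

**Lemma 11 (Small occupancies).** *For models with common row supports and any reachable row $y$,*

$$\Big|\ln^{1/3}(e/d_y^P)-\ln^{1/3}(e/d_y^Q)\Big|\le\Big(\sum_x\omega_x^3\Big)^{1/3}.$$

*Proof. Step 1 (entropy).* Fix a model and put $p=d_y$. Up to the stage of $y$, let $V_h$ be the conditional probability of visiting $y$ given the current row. This martingale has mean $p$ and ends in $\{0,1\}$. For an earlier row $x$, let $V_x$ be its value, $Z_x$ the next increment, and $\iota_x=d_x\mathbb E|Z_x|$. Rows with $V_x=0$ have $\iota_x=0$ and are omitted.

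We use entropy to control variation, as in Neyman (2013). By Pinsker's inequality, $V\ln V$ increases at $x$ in conditional mean by at least $(\mathbb E|Z_x|)^2/(2V_x)$. Telescoping gives

$$\sum_x\frac{\iota_x^2}{d_xV_x}\le2p\ln(1/p).\tag{12}$$

*Step 2 (two copies).* For $a\in(0,1)$, let $\sigma$ be the first stage with $V_h\ge a$, and put $\sigma=\infty$ if there is none. Then $\Pr(\sigma<\infty)\le\min\{1,p/a\}$. Define $Y_h=V_{\max(h,\sigma)}$ if $\sigma<\infty$, and $Y_h=0$ otherwise. By optional sampling, $Y$ is a martingale with mean at most $p$.

For an independent copy $Y'$, the process $\min\{Y_h,Y_h'\}$ is a nonnegative supermartingale with initial mean at most $p\min\{1,p/a\}$. Both copies occupy a given row $x$ with probability $d_x^2$. If $V_x\ge a$, the minimum then drops in mean by $\frac12\mathbb E|Z_x-Z_x'|\ge\frac12\mathbb E|Z_x|$. Hence $\sum_{x:V_x\ge a}d_x\iota_x\le2p\min\{1,p/a\}$. Integrating over $a$ yields

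$$\sum_xd_x\iota_xV_x\le2p^2\ln(e/p).\tag{13}$$

*Step 3 (interpolation).* Equations (12)–(13) and Cauchy–Schwarz give $\sum_x\iota_x^{3/2}\le2p^{3/2}\ln(e/p)$. Apply this along the models $P_x^{(s)}\propto P_x^{1-s}Q_x^s$ for $s\in[0,1]$. We have

$$\frac{dp}{ds}=\sum_xd_x\operatorname{Cov}\big(\ln(Q_x/P_x),Z_x\big).$$

The logarithm lies within $\omega_x$ of a constant. Hölder's inequality therefore gives

$$\Big|\frac{dp}{ds}\Big|\le\sum_x\omega_x\iota_x\le2^{2/3}\Big(\sum_x\omega_x^3\Big)^{1/3}p\ln^{2/3}(e/p).$$

Integration proves the claim, since $2^{2/3}/3<1$. □

*Proof of Theorem 6. Step 1 (the sandwich).* The first two inequalities follow from $\lambda_x\le\lambda_x^\star$ and (2). The third holds because binary parameters restrict nature without changing the released value.

For the last inequality, choose in each pool the endpoint whose defects attain the minimum defining $\mathcal L^\star$. Put each unselected row at its preferred endpoint. By (1), this model has defects $\delta_x\in[0,1]$ and occupancies $d_x$ satisfying

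$$G^{\rm bin}(K)\le\sum_xd_x\delta_x,\qquad\sum_x\lambda_x^\star\delta_x=\mathcal L^\star(K).$$

Rows with $d_x<\zeta/N$ contribute at most $\zeta$ in total. Every other row has $L:=\ln(e/d_x)\le\Lambda$. Two released models differ in at most $N$ rows, each with $\omega_x\le\ln\chi$. Lemma 11 gives

$$\ln(d_x/\lambda_x^\star)\le(L^{1/3}+N^{1/3}\ln\chi)^3-L\le\ln\rho.$$

This proves part (i).

*Step 2 (the obstruction).* Begin with the process of Theorem 3(iii), with endpoint biases $\pm(\chi-1)/(\chi+1)$ and separation $1-\varepsilon/2$. Leave its rows unselected. From its loss-zero sink, end with loss zero. From its other sink, enter a one-factor instance of Theorem 1 with gain $G_2\ge1-\varepsilon/2$, and select all uncertain rows of that instance. The two parts have $O_\varepsilon((\ln\chi)^{-3})$ uncertain rows together.

Under both release and recoupling, nature maximizes the probability of entering the second part. Hence $G(K)\ge(1-\varepsilon/2)^2\ge1-\varepsilon$.

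However, $\mathcal C_K$ also allows an entry probability of at most $\varepsilon/2$, for every value of the shared factor. Any valid weight is thus at most $\varepsilon/2$ times the least recoupled occupancy within the second part. The slopes $\beta_x$ there are unchanged. Applying (2) to the second part bounds every occupancy certificate by $(\varepsilon/2)G_2\le\varepsilon$. □
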